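# On Minimax Regret of Blind Deconvolution with Symmetric Sub-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the worst-case regret in blind deconvolution. An i.i.d. input passes through an unknown $L$-tap channel of bounded peak gain, and $n$ outputs are observed in white Gaussian noise of known variance. The input distribution is known, symmetric, sub-Gaussian, and not Gaussian. The channel need not be invertible. Regret is the mean square error, after correction of sign and integer delay, in excess of that of the minimum mean square error (MMSE) estimator that knows the channel. We prove that the minimax regret is of order $1/\log^3 n$ whenever $C\log^{3/2}n\le L\le n^c$, where $c,C$ depend on the input distribution and the gain bound. In this range, the same receiver has polynomially small regret on every channel whose energy exceeds $C/\log n$. For all $L\le cn$, the minimax value of the regret averaged over noise variances in $[1,2]$ lies between $cL/n$ and $C/\log^3(n/L)$. It therefore vanishes exactly when $n/L\to\infty$. The results are information-theoretic, with no claim of computational efficiency.

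## I. Introduction

Suppose that you record a signal after it has passed through an unknown filter and been corrupted by noise. You know the statistics of the source, but you cannot send a training sequence. How long must the recording be before you can recover the source almost as well as someone who knows the filter?

Fozunbal [1] raised this question for blind deconvolution and dereverberation. Since a filter may destroy part of the signal, he measured performance by *regret*, the error in excess of the known-channel MMSE. He bounded the regret for a single unknown gain and left finite impulse response (FIR) channels for future work. His criterion remains meaningful when the channel cannot be inverted, so one may ask for a guarantee that covers invertible and non-invertible channels alike.

Classical theory shows that a non-Gaussian input identifies the channel up to sign and delay [2]–[4]. Its estimation procedures rely on an inverse filter or a nonvanishing frequency response. Sun and Donoho [5] recover an inverse filter of length $k$ from order $k\log k$ samples, given a sparse input and an initial approximation. Minimax rates are known for deconvolution with random subspace constraints [6] and for independent component analysis [7]. In multi-reference alignment, gaps in the spectrum force the use of high-order moments [8], but the upper bounds there depend on the dimension and on the smallest nonzero Fourier coefficient. Regret bounds for mismatched Bayes estimators are well developed in the scalar case [9], [10]. None of these results gives the regret uniformly over FIR channels.

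We find this regret for known, symmetric, sub-Gaussian, non-Gaussian inputs and channels of bounded peak gain. For $C\log^{3/2}n\le L\le n^c$, it is of order $1/\log^3 n$. In that range, a worst-case regret $\varepsilon$ thus corresponds to a record of length $\exp(\Theta(\varepsilon^{-1/3}))$. Channel length, in contrast, is inexpensive. After averaging over the noise level, any fixed regret is attained with a number of samples linear in $L$.

The lower bound comes from two Gaussian pulses that are half a sample apart. It is familiar in synchronization that a narrow band weakens timing information [11]. The main work is to prove that no other channel in the class is harder. We do this by combining a complex zero of the input's moment generating function with a sumset bound on the near-periods of the channel. Such zeros are a classical tool in characterization problems [12], and they also govern the MMSE at low signal-to-noise ratio [13].

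As in [1], the receiver first estimates the channel and then estimates the input. The first stage matches characteristic functions, in the spirit of [14]. The second uses Verdú's mismatch identity [15]. That identity controls only the estimate of the filtered signal, so a further argument is needed to reach the input itself.

## II. Setup

Consider the system
$$Y_t=\sum_{j}h_jX_{t-j}+V_t,\qquad t=1,\dots,n, \tag{1}$$
in which the $V_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the i.i.d. inputs $X_t$. **Throughout, the input distribution is known, symmetric, of unit variance, sub-Gaussian, and not Gaussian.** Binary, PAM, uniform, and Bernoulli–Gaussian inputs all qualify.

The function $M(z)=\mathbb E e^{zX}$ is even and entire, with $|M(z)|\le e^{C|z|^2}$. It has a zero, since otherwise Hadamard's factorization theorem would make $X$ Gaussian.

Let $\|h\|$ be the Euclidean norm and let $\|h\|_*=\max_\omega|\sum_jh_je^{-ij\omega}|$ be the peak gain. For a fixed $A>0$, the channel lies in
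$$\mathcal H_L=\{h\text{ real and supported on }\{0,\dots,L-1\}:\ \|h\|_*\le A\}.$$
Positive constants $c$ (small) and $C$ (large) depend only on $A$ and the input distribution, and may change between occurrences. We write $N=n/L$ and always assume $N\ge C$.

Let $(S^th)_j=h_{j-t}$. Parseval's identity gives
$$\sum_t\langle f,S^th\rangle^2\le\|h\|_*^2\|f\|^2. \tag{2}$$
The channels $\pm S^dh$ produce the same output distribution, so we use
$$\operatorname{dist}(h,g)=\min_{s=\pm1,\ d\in\mathbb Z}\|h-sS^dg\|.$$
For $h,g\in\mathcal H_L$, the minimum is attained with $|d|<L$.

A *receiver* maps $Y=(Y_1,\dots,Y_n)$ to a sequence $(\hat X_t)_{t\in\mathbb Z}$. The oracle estimator is $\phi_{h,t}=\mathbb E_h[X_t|Y]$. Let $\operatorname{mmse}(h,v)$ be the oracle's mean square error, averaged over $1\le t\le n$, when the noise variance is $v$. The regret is
$$
\begin{aligned}
R(\hat X,h)&=\mathbb E\min_{s=\pm1,\,|d|<L}\frac1n\sum_{t=1}^n\mathbb E\big[(X_t-s\hat X_{t+d})^2\,\big|\,Y\big]-\operatorname{mmse}(h,1)\\
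&=\mathbb E\min_{s=\pm1,\,|d|<L}\frac1n\sum_{t=1}^n(\phi_{h,t}-s\hat X_{t+d})^2,
\end{aligned} \tag{3}
$$
where the second line follows from orthogonality. The *minimax regret* is
$$R^*(n,L)=\inf_{\hat X}\sup_{h\in\mathcal H_L}R(\hat X,h).$$
Let $R_v$ denote the regret when the noise variance is $v$, known to both receiver and oracle. The *noise-averaged minimax regret* is
$$\bar R^*(n,L)=\inf_{\hat X}\sup_{h\in\mathcal H_L}\int_1^2R_v(\hat X,h)\,dv.$$

## III. Achievable Regret

### A. Deviation Analysis

For a test filter $f$ applied to the stationary output process, define
$$\chi_h(f)=\mathbb E_h\cos\langle f,Y\rangle=e^{-\|f\|^2/2}\prod_tM(i\langle f,S^th\rangle).$$
Let $\mathcal F_\delta$ consist of the real filters supported on $\{0,\dots,L-1\}$ with $\|f\|_*\le1/\delta$. The following lemma is the central step of the paper.

**Lemma III.1.** Let $0<\delta\le c$ and $\lambda=\log(1/\delta)$. If $h,g\in\mathcal H_L$ and $|\chi_h-\chi_g|\le\delta$ on $\mathcal F_\delta$, then
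$$\operatorname{dist}(h,g)^2\le C\lambda^{-3}. \tag{4}$$
Moreover, there are constants $c_0\in(0,1]$ and $C_0$ such that
$$\operatorname{dist}(h,g)\le\delta^{c_0}\quad\text{if }\max(\|h\|^2,\|g\|^2)\ge C_0/\lambda. \tag{5}$$

*Proof:* See Appendix A.

Neither bound depends on $L$ or on the location of spectral nulls.

### B. Blind Channel Estimation

For the rest of this section, set
$$\delta=N^{-1/14},\qquad\lambda=\log(1/\delta),\qquad\Delta=\delta^{c_0},\qquad n_1=\lceil\delta n\rceil.$$
Let $\hat\chi(f)=n_1^{-1}\sum_{t=1}^{n_1}\cos\langle S^tf,Y\rangle$. Let $\hat h$ be a measurable minimizer of $\sup_{\mathcal F_\delta}|\hat\chi-\chi_g|$ over $g\in\mathcal H_L$.

**Lemma III.2.** For every $h\in\mathcal H_L$, with probability at least $1-C\delta$, both (4) and (5) hold for $g=\hat h$.

*Proof:* See Appendix B.

### C. Mismatched Input Estimation

Let $H$ be the matrix whose columns, indexed by $t\in\mathbb Z$, are the restrictions of $S^th$ to $\{1,\dots,n\}$. Then $Y=HX+V$, $\|H\|_{\rm op}\le\|h\|_*$, and $\|H\|_F=\sqrt n\|h\|$. The Wiener filter is $W_h=H^\top\Sigma_h^{-1}$, where $\Sigma_h=I+HH^\top$. For a second channel $g$ with matrix $G$,
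$$W_h-W_g=(H-G)^\top\Sigma_h^{-1}+G^\top(\Sigma_h^{-1}-\Sigma_g^{-1}). \tag{6}$$
If both peak gains are at most $a$, the last term has Frobenius norm at most $2a^2\sqrt n\|h-g\|$. Also, $(W_{sS^dg}Y)_t=s(W_gY)_{t+d}$.

On channels of low energy, the Wiener filter is nearly optimal.

**Lemma III.3.** If $h\in\mathcal H_L$ and $\|h\|\le c$, then $\mathbb E\|\phi_h-W_hY\|^2\le Cn\|h\|^6$.

*Proof:* See Appendix C.

For the other channels we use a nonlinear receiver. Let $Y^\circ$ be $Y$ with its first $n_1+2L$ entries set to zero. It is independent of $\hat h$. For a receiver $\hat X^g$ designed for a fixed $g\in\mathcal H_L$, write
$$r(g,h)=\frac1n\sum_{t=1}^n\mathbb E_h(X_t-s\hat X^g_{t+d})^2-\operatorname{mmse}(h,1),$$
where $(s,d)$, with $|d|<L$, attains $\operatorname{dist}(h,g)$.

**Lemma III.4.** For every $g\in\mathcal H_L$ with $\|g\|^2\ge C_0/\lambda$, there is a receiver $\hat X^g$ that uses only $Y^\circ$, satisfies $|\hat X_t^g|\le\lambda$, and has
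$$r(g,h)\le N^{-c}+\Xi(h)$$
for all $h\in\mathcal H_L$ with $\operatorname{dist}(h,g)\le\Delta$. Here
$$\Xi(h)=\min\big\{\sqrt L\,N^{-c},\ \operatorname{mmse}(h,1+N^{-c})-\operatorname{mmse}(h,1)\big\}.$$

*Proof:* See Appendix D.

**Theorem III.1.** There is a receiver such that, for every $h\in\mathcal H_L$,
$$R(\hat X,h)\le\frac{C}{\log^3N}\,\mathbf 1\Big\{\|h\|^2\le\frac{C}{\log N}\Big\}+N^{-c}+\Xi(h). \tag{7}$$

*Proof:* For $\|g\|^2<C_0/\lambda$, put $\hat X^g=W_gY^\circ$. For the other $g$, use Lemma III.4. The receiver is $\hat X^{\hat h}$.

In both cases $\mathbb E(\hat X_t^g)^2\le C\lambda^2$. The estimate $\hat h$ is independent of $(Y^\circ,(X_t)_{t>n_1+L})$. Hence the indices $t\le n_1+L$ and the failure event of Lemma III.2 together cost at most $C\lambda^2\delta$. It remains to bound $r(g,h)$ for a fixed $g$ satisfying (4) and (5).

If $\|g\|^2\ge C_0/\lambda$, Lemma III.4 applies. Otherwise, (4) gives $\|h\|^2\le2C_0/\lambda$. Orthogonality, (6), and Lemma III.3 then give
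$$r(g,h)\le\tfrac1n\mathbb E\|W_{sS^dg}Y^\circ-\phi_h\|^2\le C\big(\delta+\operatorname{dist}(h,g)^2+\|h\|^6\big)\le C\lambda^{-3}.\qquad\blacksquare$$

The second expression in $\Xi$ has a direct meaning. Up to the first two terms of (7), the blind receiver matches an oracle whose noise variance is larger by only $N^{-c}$, however long the channel is.

## IV. Unavoidable Regret

### A. Deviation Analysis

A receiver need not estimate the channel explicitly. The next lemma shows that small regret nevertheless reveals it.

**Lemma IV.1.** Let $\mathcal G\subset\mathcal H_L$ be finite, with peak gains at most $a\le c$, energies $\|g\|^2\le B$, and pairwise distances at least $\rho$. Assume
$$B^3\le c\rho^2,\qquad n\rho^2\ge Ca^2\log(2L|\mathcal G|).$$
If every test for identifying $h\in\mathcal G$ from $Y$ has average error probability at least $1/4$, then every receiver has average regret at least $c\rho^2$ over $\mathcal G$.

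*Proof:* See Appendix E.

### B. Indistinguishable Channels

Let $a$ be a sufficiently small constant, and set
$$\beta=\frac1{2\log n},\qquad f(x)=\frac{a\beta}{4}e^{-\beta^2x^2/2}.$$

**Lemma IV.2.** Let $L\ge C\log^{3/2}n$. For $0\le j<L$, put $h_j=f(j-\lfloor L/2\rfloor)$ and $g_j=f(j-\lfloor L/2\rfloor-\frac12)$. Both channels have peak gain at most $a$ and energy at most $a^2\beta$. Moreover,
$$\operatorname{dist}(h,g)^2\ge a^2\beta^3/100,$$
while the total variation distance between their output distributions is at most $C/\sqrt n$.

*Proof:* See Appendix F.

**Theorem IV.1.** For $1\le L\le cn$, both $R^*(n,L)$ and $\bar R^*(n,L)$ are at least $cL/n$. If in addition $L\ge C\log^{3/2}n$, both are at least $c/\log^3n$.

*Proof:* See Appendix G.

## V. Minimax Regret

The two bounds combine into the main result.

**Theorem V.1.** Under the assumptions of Section II, the following hold for sufficiently large $n$.

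1. If $C\log^{3/2}n\le L\le n^c$, then
$$\frac{c}{\log^3n}\le R^*(n,L)\le\frac{C}{\log^3n}.$$
The receiver attaining the upper bound has regret at most $n^{-c}$ on every $h\in\mathcal H_L$ with $\|h\|^2>C/\log n$.

2. If $1\le L\le cn$, then
$$\frac{cL}{n}\le\bar R^*(n,L)\le\frac{C}{\log^3(n/L)}.$$

3. Fix $\gamma\in(0,1)$. If $C\log^{3/2}n\le L\le n^{1-\gamma}$, then both $\bar R^*(n,L)$ and $\inf_{\hat h}\sup_{h\in\mathcal H_L}\mathbb E\operatorname{dist}(\hat h,h)^2$ are of order $1/\log^3n$, with constants that may also depend on $\gamma$.

*Proof:* The lower bounds on regret are Theorem IV.1. In part 1, a small enough exponent in $L\le n^c$ makes the first expression in $\Xi$ polynomially small, and (7) applies.

For part 2, apply (7) to $Y/\sqrt v$, whose channel is $h/\sqrt v\in\mathcal H_L$. The function $\operatorname{mmse}(h,\cdot)$ is nondecreasing with values in $[0,1]$. Therefore, with $\epsilon=N^{-c}$,
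$$\int_1^2\Xi(h/\sqrt v)\,dv\le\int_1^2\big[\operatorname{mmse}(h,v+2\epsilon)-\operatorname{mmse}(h,v)\big]dv\le2\epsilon.$$

This also gives the regret bound in part 3. For channel estimation, Lemma III.2 gives the upper bound, and Le Cam's two-point argument with Lemma IV.2 gives the lower bound. $\blacksquare$

The exponent three has a simple interpretation. A channel of bandwidth $\beta$ can hide its timing for $e^{c/\beta}$ samples. It passes a fraction of order $\beta$ of the input energy, and a half-sample error distorts a fraction of order $\beta^2$ of what it passes. Taking $\beta$ of order $1/\log n$ gives the rate.

**Example V.1 (Binary Input).** For $X=\pm1$, the function $M(z)=\cosh z$ vanishes at $i\pi/2$. Hence the statistic
$$\cos\Big(\frac{\pi\langle h,Y\rangle}{2\|h\|^2}\Big)$$
has mean zero under the channel $h$. Under any $g\in\mathcal H_L$ with $\|g\|\le\|h\|$, inequalities (8) and (10) below show that its mean is at least $e^{-C/\|h\|^2}\operatorname{dist}(h,g)^2$. One matched filter and one expectation thus separate $h$ from all these channels, up to sign and delay, without any inversion.

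## VI. Recap and Conclusion

We studied blind deconvolution of a known symmetric, sub-Gaussian, non-Gaussian source over FIR channels of bounded peak gain. For $C\log^{3/2}n\le L\le n^c$, the minimax regret is of order $1/\log^3n$, and the slow rate is confined to channels of energy $O(1/\log n)$. For all $L\le cn$, the noise-averaged minimax regret vanishes exactly when the number of samples per tap diverges.

Several cases are not settled here. For channels longer than $n^c$, our upper bound needs either averaging over the noise level or a small noise margin. Our bounds do not match for $L$ below order $\log^{3/2}n$ or for $L=n^{1-o(1)}$. Asymmetric inputs and efficient algorithms are not treated.

## Appendix: Proofs

Besides textbook inequalities, we use the following results.

- *Two-constants theorem* [16]. Let $F$ be analytic with $|F|\le M_1$ in a bounded domain and continuous up to its boundary. If $|F|\le M_2\le M_1$ on a boundary set of harmonic measure at least $\omega$ at $z$, then $|F(z)|\le M_1^{1-\omega}M_2^\omega$.
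- *Talagrand's inequality* [17]. A convex $K$-Lipschitz function of independent variables in $[-b,b]$ is sub-Gaussian about its mean, with parameter at most an absolute constant times $Kb$.
- *Mismatch identity* [15]. Let $p_v,q_v$ be the densities of two square-integrable random vectors after adding independent $\mathcal N(0,vI)$ noise. Written in terms of scores, the identity states that for $0<v_1<v_2$,
$$D(p_{v_1}\|q_{v_1})-D(p_{v_2}\|q_{v_2})=\frac12\int_{v_1}^{v_2}\mathbb E_{p_v}\|\nabla\log(p_v/q_v)\|^2\,dv.$$
- *Šidák's inequality* [18]. Jointly Gaussian centered variables satisfy $\mathbb P(\max_j|\xi_j|\le b)\ge\prod_j\mathbb P(|\xi_j|\le b)$.

### A. Proof of Lemma III.1

By symmetry, assume $B=\|h\|^2\ge\|g\|^2$. Since $\operatorname{dist}(h,g)^2\le2B$, we may assume $B\ge\lambda^{-3}$. Define
$$m=\frac{A^2}B,\qquad a_t=\frac{\langle h,S^th\rangle}B,\qquad b_t=\frac{\langle h,S^tg\rangle}B,\qquad\theta=\big(1-\max_t|b_t|\big)^{1/2}.$$
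Then $1\le m\le A^2\lambda^3$, $a_0=1$, and $|a_t|,|b_t|\le1$. By (2), both $\sum a_t^2$ and $\sum b_t^2$ are at most $m$. Expanding the square gives
$$\operatorname{dist}(h,g)^2\le2B\theta^2. \tag{8}$$
We may assume $\theta>0$. We first show that the large correlations cannot cluster near one.

**Proposition A.1.** For every $r>0$, the set $E=\{t:|b_t|\ge\frac12,\ 1-|b_t|\le r^2\}$ has at most $1+24mr$ elements. The same holds with $a_t$ in place of $b_t$.

*Proof:* Always $|E|\le4m$, which settles $r>1/3$. Let $r\le1/3$ and $t_0\in E$. The function
$$\varrho(u)=\min_{s=\pm1}\|h-sS^uh\|=\sqrt{2B(1-|a_u|)}$$
is subadditive on $\mathbb Z$. For $t\in E$, one of $\pm S^tg$ is within $r\sqrt{2B}$ of $h$. Hence $\varrho\le3r\sqrt B$ on $E-t_0$.

Let $j=\lfloor1/(3r)\rfloor\ge1/(6r)$. On the $j$-fold sumset of $E-t_0$ we have $\varrho\le\sqrt B$, that is, $|a_u|\ge1/2$. So this sumset has at most $4m$ elements. A $j$-fold sumset of $|E|$ integers has at least $j(|E|-1)+1$ elements, and the bound follows. Taking $g=h$ gives the claim for $a_t$. $\blacksquare$

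Put $\Phi_a(z)=\prod_tM(za_t)$ and $\Phi_b(z)=\prod_tM(zb_t)$. Both are bounded by $e^{Cm|z|^2}$. For real $|\xi|\le1$, the filter $\xi h/B$ belongs to $\mathcal F_\delta$, so
$$|\Phi_a(i\xi)-\Phi_b(i\xi)|\le\delta e^{Cm\xi^2}. \tag{9}$$
Let $z_0$ be a zero of $M$ of least modulus $R_0$, and let $\mu$ be its multiplicity.

*Step 1: channels of large energy.* We have $\Phi_a(z_0)=0$. Apply the two-constants theorem to $\Phi_a-\Phi_b$ on the disc $|z|<R_0+2$ minus the segment $i[-1,1]$. By (9),
$$|\Phi_b(z_0)|\le\delta^ce^{Cm}.$$

For real $x$, we have $|M(z_0x)|\ge e^{-Cx^2}$ if $|x|<1/2$, and $|M(z_0x)|\ge c(1-|x|)^\mu$ if $1/2\le|x|\le1$. List the at most $4m$ values $\sqrt{1-|b_t|}$ with $|b_t|\ge1/2$ as $\theta_0\le\dots\le\theta_J$. Then $\theta_0=\theta$, and Proposition A.1 gives $\theta_j\ge j/(24m)$. Since $J!/(24m)^J\ge e^{-24m}$, we obtain
$$|\Phi_b(z_0)|\ge\theta^{2\mu}e^{-Cm}. \tag{10}$$
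This also holds if the list is empty.

Consequently $\theta\le\delta^c$ when $m\le c_1\lambda$, for a small constant $c_1$. With (8), this proves (5) for $C_0=A^2/c_1$, and it proves (4) when $m\le c_1\lambda$.

From now on, let $\nu=m/\lambda\ge c_1$ and $k=\lambda/\log(2+\nu)$. Note that $k\ge c\lambda/\log\lambda$.

*Step 2: smallness inside the zero-free disc.* On $|z|<R_0$, let $\psi=\log M$ and
$$D(z)=\sum_t\big[\psi(za_t)-\psi(zb_t)\big].$$
We claim that for each fixed $R_1<R_0$,
$$|D''(z)|\le e^{-ck}\qquad(|z|\le R_1). \tag{11}$$

Fix $R_1<R_2<R_3<R_0$. On $|z|\le R_3$ we have $|D|\le Cm$. Let $\rho=c_2\nu^{-1/2}$ with $c_2$ small. For real $|\xi|\le\rho$, both $\Phi_a(i\xi)$ and $\Phi_b(i\xi)$ are at least $e^{-Cm\rho^2}$. So (9) gives $|D(i\xi)|\le\delta e^{Cc_2^2\lambda}\le\delta^{1/2}$.

The Green function $\mathsf g$ of the complement of $i[-\rho,\rho]$, with pole at infinity, equals $\log(2|z|/\rho)+O(\rho^2)$ for $|z|\ge R_2$. In the disc $|z|<R_3$, the harmonic measure of the segment is at least $1-\mathsf g/\min_{|z|=R_3}\mathsf g$. On $|z|=R_2$ this is at least $c/\log(2+\nu)$. Thus $|D|\le Cme^{-ck}$ on that circle. Cauchy's estimate and $m\le A^2\lambda^3$ give (11).

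*Step 3: expansion at the zero.* The function $\psi''=(M'/M)'$ is even and meromorphic in the plane, so $D''$ extends meromorphically. Fix $w_0\le1/2$ so small that $z_0$ is the only zero of $M$ in
$$\{xz:0\le x\le1,\ |z-z_0|\le R_0w_0^2\}.$$
On this set, $\psi''(\zeta)=-\mu(\zeta-z_0)^{-2}+O(1)$. Put $\tau(x)=\sqrt{(1-|x|)/|x|}$. For $\operatorname{Re}w>0$ and $|w|\le w_0$, the function
$$F(w)=-\frac{z_0^2}{\mu}\,w^4D''\big(z_0(1-w^2)\big)$$
is analytic and satisfies
$$F(w)=\sum_{|a_t|\ge1/2}\frac{w^4}{(w^2+\tau(a_t)^2)^2}-\sum_{|b_t|\ge1/2}\frac{w^4}{(w^2+\tau(b_t)^2)^2}+O(m|w|^4). \tag{12}$$

By Proposition A.1, each sum has at most $1+24mr$ terms with $\tau\le r$. Summing over dyadic ranges gives
$$\sum_{\tau\ge r}\tau^{-4}\le C(1+mr)r^{-4}. \tag{13}$$
For $\tau\le2|w|$, use $|w^2+\tau^2|\ge|w|\operatorname{Re}w$. For larger $\tau$, use $|w^2+\tau^2|\ge3\tau^2/4$ and (13). This yields
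$$|F(w)|\le C(1+m|w|)\big(|w|/\operatorname{Re}w\big)^2. \tag{14}$$

For real $w>0$, the first sum in (12) is at least one, because $a_0=1$. Since $\tau(b_t)\ge\theta$ and $\theta\le1$, the other two terms are at most $C(w/\theta)^4(1+m\theta)$ in modulus. Hence, for a small constant $c_3\le w_0/4$,
$$|F(w_1)|\ge\tfrac12\qquad\text{at }w_1=c_3\theta(1+m\theta)^{-1/4}.$$

*Step 4: comparison.* Consider $F_1(w)=(w_1/w)^3F(w)$ on the half-disc
$$\operatorname{Re}w>w_1/2,\qquad|w-w_1/2|<w_0/2.$$
By (14), $|F_1|\le C(1+mw_1)$ there.

The boundary arc $\{w_1/2+(w_0/2)e^{i\varphi}:|\varphi|\le\pi/8\}$ lies in the fixed compact set $\{w_0/2\le|w|\le w_0,\ |\arg w|\le\pi/8\}$. On that set $|1-w^2|<1$. So (11) gives $|F_1|\le Ce^{-ck}$ on the arc.

Up to translation, the half-disc and the arc are fixed, and $w_1$ lies on the axis at distance $w_1/2$ from the diameter. By Hopf's boundary lemma, the arc has harmonic measure at least $cw_1$ at $w_1$. Therefore
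$$\tfrac12\le C(1+mw_1)e^{-ckw_1}.$$
It follows that $kw_1\le C\log(2+m/k)\le C\log(2+\nu)$. With $x=\lambda\theta$, this reads
$$x\le C(1+\nu x)^{1/4}\log^2(2+\nu).$$
Hence $x\le C(1+\nu)^{1/3}\log^{8/3}(2+\nu)\le C\sqrt\nu$. By (8),
$$\operatorname{dist}(h,g)^2\le\frac{2A^2x^2}{m\lambda^2}\le\frac{C}{\lambda^3}.\qquad\blacksquare$$

### B. Proof of Lemma III.2

We show that
$$\mathbb E\sup_{\mathcal F_\delta}|\hat\chi-\chi_h|\le C\delta^2. \tag{15}$$
Let $Z$ collect the at most $5n_1$ input and noise variables on which $\hat\chi$ depends. Then $\hat\chi(f)=n_1^{-1}\sum_t\cos((Q_fZ)_t)$, where the matrix $Q_f$ is linear in $f$ and $\|Q_f\|_{\rm op}\le(1+A)\|f\|_*$.

Clip each coordinate of $Z$ to $[-1/\delta,1/\delta]$, obtaining $Z'$. This changes $\hat\chi$, uniformly in $f$, by at most $C\delta^{-1}\|Z-Z'\|/\sqrt{n_1}$. The mean of this quantity is at most $C\delta^2$.

The ball $\mathcal F_\delta$ has a $\delta^2$-net in $\|\cdot\|_*$ with at most $(3\delta^{-3})^L$ points. Passing to the net changes $\hat\chi$ by at most $C\delta^2\|Z\|/\sqrt{n_1}$, whose mean is also at most $C\delta^2$.

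For a net point, write $\cos u=(\cos u+u^2/2)-u^2/2$. This expresses the clipped statistic as a difference of two convex functions of $Z'$. Each is $C\delta^{-3}n_1^{-1/2}$-Lipschitz on the cube. By Talagrand's inequality, the expected maximal deviation from the mean over the net is at most
$$C\delta^{-4}\sqrt{L\lambda/n_1}\le C\delta^2,$$
because $n_1\ge L\delta^{-13}$. This proves (15).

By Markov's inequality, the supremum in (15) is at most $\delta/2$ with probability at least $1-C\delta$. In that case $|\chi_{\hat h}-\chi_h|\le\delta$ on $\mathcal F_\delta$, and Lemma III.1 applies. $\blacksquare$

### C. Proof of Lemma III.3

Let $B=\|h\|^2$, and let $v$ be column $t$ of $H$, so that $b=\|v\|^2\le B$. Put
$$e_t=\mathbb E[X_t-\langle v,V\rangle\,|\,Y].$$
For a bounded function $F$ with $\mathbb EF(Y)^2\le1$, define $f(x)=\mathbb EF(Y+(x-X_t)v)$. Gaussian integration by parts gives
$$\mathbb E[e_tF(Y)]=\mathbb E[Xf(X)-f'(X)]. \tag{16}$$

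Let $\Lambda(u)=\exp(u\langle v,V\rangle-u^2b/2)$. Shifting the Gaussian noise gives $f(x)=\mathbb E[F(Y)\Lambda(x-X_t)]$. Differentiating $\mathbb E\Lambda(u)\Lambda(u')=e^{buu'}$ shows that $\mathbb E\Lambda'''(u)^2\le CB^3e^{2Bu^2}$. For small $B$, the Cauchy–Schwarz inequality and sub-Gaussianity now give
$$|f'''(x)|\le CB^{3/2}e^{2Bx^2}.$$

The right side of (16) vanishes on polynomials of degree at most two, since $\mathbb EX=\mathbb EX^3=0$ and $\mathbb EX^2=1$. By Taylor's theorem, it is at most $CB^{3/2}$ in modulus. Thus $\mathbb Ee_t^2\le CB^3$.

Finally, $\mathbb E[V|Y]=Y-H\phi_h$, so $e=(I+H^\top H)\phi_h-H^\top Y$. Equivalently,
$$\phi_h-W_hY=(I+H^\top H)^{-1}e.$$
The inverse is a contraction, and at most $2n$ entries of $e$ are nonzero. $\blacksquare$

### D. Proof of Lemma III.4

*Step 1: the receiver.* Divide the output times after $n_1+2L$ into consecutive blocks of length $\ell=\lceil L\Delta^{-3/2}\rceil\le\delta n$, and discard the remainder. Draw $\sigma^2$ uniformly from $[1,1+\Delta]$, and add independent white Gaussian noise of variance $\sigma^2-1$. Denote the resulting data on a block $J$ by $\tilde Y$. Let $q$ be its density, given $\sigma$, under the channel $g$.

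Let $\alpha(\xi)=\mathbb E\cos\xi X$, and set
$$\eta=\Delta^{c_4},\qquad\Gamma=\Delta^{-1/8},\qquad T=C_1\sqrt{\log(1/\eta)}\,/\|g\|\le C\lambda.$$
The constant $C_1$ is chosen first and $c_4\le1$ afterwards. With the convention $\hat k(\xi)=\int k(u)e^{i\xi u}du$, define the real odd kernel $k$ by
$$\hat k(\xi)=\frac{-i\alpha'(\xi)\alpha(\xi)}{\alpha(\xi)^2+\eta^2}\,\mathbf 1\{|\xi|\le1/\eta\}.$$
Since $|\alpha'|\le1$, we have $\|k\|_\infty\le\eta^{-2}$. When $[t,t+L)\subset J$, compute
$$Z_t=\int_{-2T}^{2T}k(u)\min\Big\{\frac{q(\tilde Y-uS^tg)}{q(\tilde Y)},\ \Gamma\Big\}du,$$
and let $\hat X_t$ be $Z_t$ clipped to $[-\lambda,\lambda]$. Set all other $\hat X_t$ to zero. The receiver $\hat X^g$ is the average of $\hat X$ over the added randomness. By Jensen's inequality, it suffices to analyze $\hat X$.

Replacing $g$ by $sS^dg$ leaves $q$ unchanged and replaces $Z_t$ by $sZ_{t+d}$. We may therefore assume that $\|h-g\|\le\Delta$, with $g$ supported in $(-L,2L)$, provided that we use the formula only on
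$$\mathcal I=\{t:[t-L,t+2L]\subset J\}.$$
The indices outside all these sets form a fraction at most $C(\delta+\Delta^{3/2})$, and each costs at most $C\lambda^2$. Their total contribution is at most $N^{-c}$.

Write $\mathbf h_t,\mathbf g_t$ for the restrictions of $S^th,S^tg$ to $J$. Note that $B=\|h\|^2$ is within a factor of two of $\|g\|^2$.

*Step 2: likelihood ratios.* Let $p$ be the true conditional density of $\tilde Y$ given $\sigma$ and $X_{\mathcal I^c}$. Couple the inputs under $p$ and $q$ so that they agree on $\mathcal I$ and are independent elsewhere. Convexity of relative entropy gives, at $\sigma=1$,
$$\mathbb E D(p\|q)\le\tfrac12\ell\Delta^2+CL\le C\ell\Delta^{3/2}.$$
Averaging the mismatch identity over $\sigma^2$, we get
$$\mathbb E\|\nabla\log(p/q)(\tilde Y)\|^2\le C\ell\Delta^{1/2}.$$
Define $\beta_t\ge0$ by $\beta_t^2=\mathbb E\langle\mathbf g_t,\nabla\log(p/q)(\tilde Y)\rangle^2$. By (2) and the Cauchy–Schwarz inequality,
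$$\frac1\ell\sum_{t\in\mathcal I}\beta_t\le C\Delta^{1/4}. \tag{17}$$
Also, $\mathbb E\langle\mathbf h_t-\mathbf g_t,\nabla\log p(\tilde Y)\rangle^2\le\Delta^2$, because $-\sigma^2\nabla\log p$ is a conditional mean of the noise.

For a deterministic vector $v$, the ratio $p(\tilde Y-v)/p(\tilde Y)$ is a conditional mean of a Gaussian likelihood ratio. Its second moment is at most $e^{\|v\|^2}$. Hence, for any $F$, possibly depending on $\sigma$ and $X_{\mathcal I^c}$,
$$\mathbb E|F(\tilde Y+v)|\le e^{\|v\|^2/2}\big(\mathbb EF(\tilde Y)^2\big)^{1/2}. \tag{18}$$

Fix $t\in\mathcal I$ and $|u|\le2T$, and set
$$r_p(u)=\frac{p(\tilde Y-u\mathbf h_t)}{p(\tilde Y)},\qquad r_q(u)=\frac{q(\tilde Y-u\mathbf g_t)}{q(\tilde Y)}.$$
Then
$$\log\frac{r_p}{r_q}=\Big[\log p(\tilde Y-u\mathbf h_t)-\log p(\tilde Y-u\mathbf g_t)\Big]+\Big[\log\frac pq(\tilde Y-u\mathbf g_t)-\log\frac pq(\tilde Y)\Big].$$
Write each bracket as the integral of a gradient along a segment, and apply (18). All the shifts have squared norm at most $8C_1^2\log(1/\eta)$. Therefore
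$$\mathbb E|\log(r_p/r_q)|\le2T\eta^{-C}(\Delta+\beta_t),\qquad\mathbb Er_p^2\le\eta^{-C},$$
with $C$ independent of $c_4$. Since $|r_p-\min(r_q,\Gamma)|\le\Gamma|\log(r_p/r_q)|+r_p^2/\Gamma$, we conclude that
$$\mathbb E\Big|Z_t-\int_{-2T}^{2T}kr_p\,du\Big|\le C\lambda^2\eta^{-C}\big(\Delta^{1/8}+\Delta^{-1/8}\beta_t\big). \tag{19}$$

*Step 3: from likelihood ratios to the input.* Condition on $\sigma$, on $X_{\mathcal I^c}$, and on the component of $\tilde Y$ orthogonal to $\mathbf h_t$. The remaining observation is
$$U=\langle\mathbf h_t,\tilde Y\rangle/B=X_t+U_0.$$
Here $X_t$ is independent of $U_0$ and of the conditioning variables. The variable $U_0$ contains an independent Gaussian summand of variance $\sigma^2/B\ge A^{-2}$. So its conditional density $\varrho$ satisfies $|\hat\varrho(\xi)|\le e^{-\xi^2/(2A^2)}$.

Put $\pi_0(y)=\mathbb E_X\varrho(y-X)$ and $\pi_1(y)=\mathbb E_X[X\varrho(y-X)]$. Then
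$$\tilde\phi_t:=\mathbb E[X_t\,|\,\tilde Y,\sigma,X_{\mathcal I^c}]=\frac{\pi_1(U)}{\pi_0(U)},\qquad r_p(u)=\frac{\pi_0(U-u)}{\pi_0(U)}.$$
Since $\hat\pi_0=\alpha\hat\varrho$ and $\hat\pi_1=-i\alpha'\hat\varrho$, Plancherel's identity gives
$$\|\pi_1-k*\pi_0\|_2^2\le\int\frac{\eta^2\alpha'^2}{\alpha^2+\eta^2}e^{-\xi^2/A^2}d\xi+\int_{|\xi|>1/\eta}e^{-\xi^2/A^2}d\xi\le C\eta.$$
For the last inequality, write the first integrand as $(\eta\arctan(\alpha/\eta))'\,\alpha'e^{-\xi^2/A^2}$, integrate by parts, and use $|\alpha'|,|\alpha''|\le1$.

By (2), $U$ is unconditionally sub-Gaussian with variance parameter at most $C/B$. Choose $C_1$ so that $\mathbb P(|U|>T)\le\eta^3$. If $|y|\le T$ and $|u|>2T$, then $|y-u|>T$. Integrating over $U$, and then over the conditioning variables, we obtain
$$\mathbb E\Big[\mathbf 1_{|U|\le T}\Big|\tilde\phi_t-\int_{-2T}^{2T}kr_p\,du\Big|\Big]\le C\sqrt{T\eta}+2T\eta^{-2}\,\mathbb P(|U|>T)\le C\lambda\sqrt\eta. \tag{20}$$

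Choose $c_4$ so that $\eta^{-C}\le\Delta^{-1/16}$ in (19). The squared difference between $\hat X_t$ and the clipped $\tilde\phi_t$ is at most $\min\{2\lambda|Z_t-\tilde\phi_t|,4\lambda^2\}$. Clipping changes $\tilde\phi_t$ in mean square by at most $\mathbb E(|X|-\lambda)_+^2\le\delta$. So (17), (19), and (20) give
$$\frac1\ell\sum_{t\in\mathcal I}\mathbb E(\hat X_t-\tilde\phi_t)^2\le N^{-c}. \tag{21}$$

*Step 4: comparison with the oracle.* Let $\mathsf m_t(v)$ be the MMSE of $X_t$ given $X_{\mathcal I^c}$ and the outputs on $J$, at noise variance $v$. It is nondecreasing in $v$. By orthogonality,
$$\mathbb E(X_t-\hat X_t)^2\le\mathsf m_t(1+\Delta)+\mathbb E(\hat X_t-\tilde\phi_t)^2.$$
Given $X_{\mathcal I^c}$, the outputs outside $J$ are independent of $X_{\mathcal I}$ and the outputs on $J$. Hence $\mathsf m_t(v)$ is at most the oracle's error for $X_t$ at noise variance $v$. With (21), this proves the bound with the second expression in $\Xi$.

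For the first expression, the noise distributions on $J$ at variances $1$ and $1+\Delta$ can be coupled to agree except with probability $\Delta\sqrt\ell$, by Pinsker's inequality. Apply the estimator that attains $\mathsf m_t(1)$, clipped to $[-\lambda,\lambda]$, at variance $1+\Delta$. This gives
$$\mathsf m_t(1+\Delta)\le\mathsf m_t(1)+C\lambda^2\Delta\sqrt\ell+C\delta\le\mathsf m_t(1)+\sqrt L\,N^{-c},$$
since $\Delta\sqrt\ell\le2\sqrt L\,\Delta^{1/4}$. $\blacksquare$

### E. Proof of Lemma IV.1

Given a receiver, let the test select a $g\in\mathcal G$ that minimizes
$$D_g=\min_{s=\pm1,\,|d|<L}\Big(\sum_{t=1}^n\big((W_gY)_t-s\hat X_{t+d}\big)^2\Big)^{1/2}.$$
Under the true channel $h$, Lemma III.3 and (3) give
$$\mathbb ED_h^2\le2nR(\hat X,h)+CnB^3.$$

Suppose that the test selects $g\ne h$. By the triangle inequality, there is $\tilde g=sS^dg$ with $|d|<2L$ such that $\|QY\|\le2D_h$. Here $Q$ consists of the rows $2L<t\le n-3L$ of $W_h-W_{\tilde g}$. There are at most $8L|\mathcal G|$ such matrices.

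Each has $\|Q\|_{\rm op}\le2a$ and at least $n/2$ rows. For these rows, $S^t(h-\tilde g)$ is supported in $\{1,\dots,n\}$. Thus, for $a\le1/4$, (6) gives
$$\|Q\|_F\ge\Big(\frac{1}{\sqrt2(1+a^2)}-2a^2\Big)\sqrt n\,\|h-\tilde g\|\ge\frac{\rho\sqrt n}2.$$

Conditionally on $X$, the quantity $\|QY\|$ is a $2a$-Lipschitz function of $V$. Its second moment is at least $n\rho^2/4$ and its variance is at most $4a^2$, so its mean is at least $\rho\sqrt n/3$. Gaussian concentration gives
$$\mathbb P\big(\|QY\|\le\rho\sqrt n/4\big)\le e^{-cn\rho^2/a^2}.$$
By assumption, the union of these events has probability at most $1/8$. Outside this union, an error forces $D_h\ge\rho\sqrt n/8$. Hence
$$\mathbb P_h(\text{error})\le\frac18+\frac{64\big(2R(\hat X,h)+CB^3\big)}{\rho^2}.$$
Averaging over $\mathcal G$ proves the lemma. $\blacksquare$

### F. Proof of Lemma IV.2

For every real $\tau$, we have $\sum_jf(j-\tau)\le a$ and $\sum_jf(j-\tau)^2\le a^2\beta$. This gives the bounds on gain and energy.

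Since $L\ge C\log^{3/2}n$, truncation to $L$ taps changes each pulse by at most $1/n$ in Euclidean norm. Coupling the inputs shows that it changes the output distribution by at most $1/\sqrt n$ in total variation. We may therefore work with the untruncated pulses.

Poisson summation gives
$$\sum_te^{-k\beta^2(t-x)^2/2}=\sqrt{\frac{2\pi}{k\beta^2}}\Big(1+2\sum_{l\ge1}e^{-2\pi^2l^2/(k\beta^2)}\cos2\pi lx\Big). \tag{22}$$
The case $k=2$ shows that
$$\sum_jf(j-x)f(j-y)=\frac{\sqrt\pi}{16}a^2\beta\,e^{-\beta^2(x-y)^2/4}\big(1+O(e^{-\pi^2/\beta^2})\big).$$
Every integer shift leaves the centers of the two pulses at least $1/2$ apart. Their squared distance is thus $(\sqrt\pi/128+o(1))a^2\beta^3$, which proves the distance bound.

For the total variation bound, fix $F:\mathbb R^n\to[-1,1]$ and let $\Phi(y)=\mathbb EF(y+V)$. The Hermite expansion of $F(y+\cdot)$ gives $\|\nabla^k\Phi(y)\|\le\sqrt{k!}$ in Hilbert–Schmidt norm. Define
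$$v_t(\tau)=(f(j-t-\tau))_{j=1}^n,\qquad\Psi(\tau)=\mathbb E\Phi\Big(\sum_tX_tv_t(\tau)\Big),\qquad\Theta_k(\tau)=\sum_tv_t(\tau)^{\otimes k}.$$
With a dot denoting $\partial_\tau$, we have $\sum_t\|v_t\|\le n$, $\sum_t\|\dot v_t\|\le Cn$, and $\dot\Psi=\sum_t\mathbb E[X_t\langle\nabla\Phi,\dot v_t\rangle]$.

We use the cumulant expansion (see [19])
$$\mathbb E[Xu(X)]=\sum_{k=2}^K\frac{\kappa_k}{(k-1)!}\,\mathbb Eu^{(k-1)}(X)+O\big(C^K\|u^{(K)}\|_\infty\big),$$
where the $\kappa_k$ are the cumulants of $X$. It is exact for polynomials of degree less than $K$. The remainder follows from Taylor's theorem and the bounds $\mathbb E|X|^k\le C^kk!$ and $|\kappa_k|\le C^kk!$. Applying it to each $X_t$, with $K=\lfloor1/\beta\rfloor$, gives
$$|\dot\Psi|\le\sum_{k=2}^KC^k\sqrt{k!}\,\|\dot\Theta_k\|+C^K\sqrt{(K+1)!}\;n\,(a^2\beta)^{K/2}. \tag{23}$$

The entry $(j_1,\dots,j_k)$ of $\Theta_k$ is a positive factor independent of $\tau$, times the sum (22) at $x=k^{-1}\sum_ij_i-\tau$. For $k\le1/\beta$, it follows that $|\dot\Theta_k|\le Ce^{-1/\beta}\Theta_k$ entrywise. Hence
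$$\|\dot\Theta_k\|\le Ce^{-1/\beta}\,n\,(a^2\beta)^{(k-1)/2}.$$
Now use $k!\le\beta^{-(k-1)}$ and $(K+1)!\le(2/\beta)^K$ in (23). For small $a$,
$$|\dot\Psi|\le Cne^{-1/\beta}\sum_{k\ge2}(Ca)^{k-1}+n(Ca)^K\le Cne^{-1/\beta}=C/n.$$
Integrating over $\tau\in[0,1/2]$ and taking the supremum over $F$ completes the proof. $\blacksquare$

### G. Proof of Theorem IV.1

Apply Lemma IV.1 to the pair in Lemma IV.2, with $B=a^2\beta$ and $\rho^2=a^2\beta^3/100$. Its conditions hold for a small constant $a$ and large $n$. This gives the bound $c/\log^3n$.

For the bound $cL/n$, we build a packing by a Gaussian volume argument in the manner of [20]. Draw $h\sim\mathcal N(0,I_L/L)$. Apply Šidák's inequality to the real and imaginary parts of its frequency response at $8L$ equally spaced frequencies. With probability at least $e^{-L}$, all of them are at most $3$ in modulus. Bernstein's inequality for trigonometric polynomials then gives
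$$\|h\|_*\le\frac{3\sqrt2}{1-\pi/8}\le7.$$

A Euclidean ball of radius $r$ has probability at most $(\sqrt e\,r)^L$. A ball for $\operatorname{dist}$ is covered by $4L$ such balls. For a small absolute $r$, a maximal $r$-separated subset of $\{\|h\|_*\le7\}$ therefore has at least $\lceil e^{L+2}\rceil$ elements. Keep that many, and scale them by $a/7$, where now $a=\sqrt{L/n}$.

The resulting family satisfies the size conditions of Lemma IV.1 with $B=a^2$ and $\rho=ra/7$, provided that $L\le cn$. Under the uniform prior, comparison with pure noise bounds the mutual information between the channel and $Y$ by $na^2/2=L/2$. By Fano's inequality, every test errs with probability at least $1/2$. So the average regret is at least $cL/n$.

For a noise variance $v\in[1,2]$, apply the same arguments to the two families scaled by $v^{-1/2}$. Distances change by a bounded factor, and additional noise cannot make testing easier. Both bounds concern the average over a fixed family, so they may be integrated over $v$. This proves them for $\bar R^*$. $\blacksquare$

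## References

[1] M. Fozunbal, "On regret of parametric mismatch in minimum mean square error estimation," arXiv preprint, June 2010.

[2] A. Benveniste, M. Goursat, and G. Ruget, "Robust identification of a nonminimum phase system: Blind adjustment of a linear equalizer in data communications," *IEEE Trans. Automat. Control*, vol. 25, 1980.

[3] D. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*, Academic Press, 1981.

[4] K. S. Lii and M. Rosenblatt, "Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes," *Ann. Statist.*, vol. 10, 1982.

[5] Q. Sun and D. Donoho, "Convex sparse blind deconvolution," arXiv:2106.07053.

[6] Y. Chen, J. Fan, B. Wang, and Y. Yan, "Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs," arXiv:2008.01724.

[7] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

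[8] A. S. Bandeira, P. Rigollet, and J. Weed, "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546.

[9] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, 2009.

[10] J. Chen and Y. Wu, "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070.

[11] L. E. Franks, "Carrier and bit synchronization in data communication: A tutorial review," *IEEE Trans. Commun.*, vol. 28, 1980.

[12] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

[13] Y. Zhang, "Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity," arXiv:2609.15048.

[14] J. Eriksson and V. Koivunen, "Characteristic-function-based independent component analysis," *Signal Processing*, vol. 83, 2003.

[15] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

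[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[18] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[19] A. D. Barbour, "Asymptotic expansions based on smooth functions in the central limit theorem," *Probab. Theory Related Fields*, vol. 72, 1986.

[20] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR Sbornik*, vol. 64, 1989.
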